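# The Asymptotic Decay Rate of Matching Pursuits in Random Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda observed that a matching pursuit eventually settles into an exponential decay that is hardly faster than the slowest one possible. We prove this for dictionaries of $m$ independent uniform unit vectors in $\mathbf R^N$, where $2N\le m\le N^p$.

Suppose the pursuit is computed with random round-off errors of relative size between $N^{-p}$ and $N^{-5}$. With probability tending to one over the dictionary, for every signal, the long-run average of the largest normalized inner product is almost surely
$$\sqrt{2\log(m/N)/N}+O\big(\sqrt{\log\log N/N}\big).$$
The minimum of this inner product over all signals obeys the same formula. In exact arithmetic we obtain the same decay rate for all but a fraction $N^{-N}$ of signals, over a finite horizon much longer than $N$.

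The decay rate is thus determined asymptotically when $m/N$ outgrows every power of $\log N$, and up to a constant factor when $m\ge N\log N$. For bounded redundancy a factor $\log\log N$ remains.

We also show that the random walk proposed as a model for the Dirac–Fourier dictionary cannot be the scaling limit of that pursuit.

## 1 Introduction

A matching pursuit [9] approximates a signal $f$ by repeatedly subtracting from the residual $R^kf$ its projection on the best matching vector of a dictionary $\{g_i\}$. Each step multiplies the energy of the residual by $1-\lambda^2(R^kf)$, where
$$\lambda(e)=\max_i|\langle e,g_i\rangle|/\|e\|.$$
The slowest conceivable decay is governed by $\lambda_{min}=\min_{e\ne0}\lambda(e)$.

Davis, Mallat and Avellaneda [4] asked which rate actually occurs. In their experiments the averages of $\lambda(R^kf)$ approach a value $\lambda_\infty$ that does not depend on the signal and is close to $\lambda_{min}$. For a union of two bases in dimension $N$ it is much smaller than the value $\sqrt{\log N/N}$ of white noise. They called the late residuals *dictionary noise*, and based a stopping rule and a denoising method on $\lambda_\infty$. They proved chaos for one dictionary in $\mathbf R^3$ and treated high dimensions with a heuristic diffusion model.

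The difficulty is to bound the decay rate from above. The map is discontinuous, and in the long run it reuses every dictionary vector, so even a random dictionary supplies no fresh randomness.

Later work concerns other regimes. Klusowski and Siegel [7] study worst-case polynomial rates in infinite dimensions. Moussallam, Daudet and Richard [10] model the decay by assuming independent inner products. Tiomoko [11] treats a fixed number of iterations with exponentially many features. Dandi, Gamarnik, Pernice and Zdeborová [2] obtain mean-field equations for a block approximation of a sequential spin dynamics, with a prescribed order of updates. We know of no earlier proof that the asymptotic rate of a greedy pursuit in high dimension lies below the white-noise rate.

In section 2 we state such a result for random dictionaries. A volume argument bounds the rate by the entropy of the sequence of selected indices, divided by $N$. The trivial bound on this entropy is $\log m$ per step, which gives only the white-noise rate. In sections 3 and 4 we reduce it to $\log(m/N)+O(\log\log N)$. The order of the selections thus carries almost no information.

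In section 5 we show that the products of projections that occur have few small singular values. Section 6 combines the two estimates. In section 7 we return to the model of [4].

The count is guided by the picture in [4] of inner products that walk to a threshold and are reset. We also use Gaussian conditioning as in [1], randomized rounding, and the classical device of adding a small noise to a chaotic map [6].

## 2 Decay Rate of a Pursuit

### 2.1 Main Theorem

Let $g_1,\dots,g_m$ be independent and uniform on the unit sphere of $\mathbf R^N$.

**Definition 2.1** *The pursuit with round-off $\eta\ge0$ is defined by $R^0f=f$ and*
$$R^{k+1}f=R^kf-\langle R^kf,g_{i_k}\rangle g_{i_k}+\eta\sigma_k\xi_k .$$
*Here $i_k$ maximizes $|\langle R^kf,g_i\rangle|$, $\sigma_k$ is the largest power of 2 not exceeding $\|R^kf\|$, and the $\xi_k$ are independent and uniform in the unit ball.*

The case $\eta=0$ is the usual algorithm. Put
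$$\lambda_*=\sqrt{\frac{2\log(m/N)}N},\qquad \Delta=\sqrt{\frac{\log\log N}N}.$$

**Theorem 2.1** *Let $p\ge5$ and $2N\le m\le N^p$. There is a constant $C=C(p)$ such that, with probability tending to 1 as $N\to\infty$, the dictionary has the following properties.*

*(a) $\lambda_{min}\ge\lambda_*-C\Delta$.*

*(b) Let $\eta=0$. For an integer $n_0$ of order $N\log N/\sqrt{\log\log N\,(\log(m/N)+\log\log N)}$,*
$$\|R^{n_0}f\|\ge e^{-n_0(\lambda_*+C\Delta)^2/2}$$
*for all unit vectors $f$ outside a set of normalized measure at most $N^{-N}$.*

*(c) Let $N^{-p}\le\eta\le N^{-5}$. For every $f\neq0$, almost surely,*
$$\limsup_{n\to\infty}\frac1n\log\frac{\|f\|}{\|R^nf\|}\le\frac{(\lambda_*+C\Delta)^2}2,\qquad \limsup_{n\to\infty}\frac1n\sum_{k<n}\lambda(R^kf)\le\lambda_*+C\Delta .$$

Every step has $\lambda(R^kf)\ge\lambda_{min}$. Hence, in case (c), every limit point $\lambda_\infty$ of the averages satisfies
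$$\lambda_\infty=\lambda_{min}+O(\Delta)=\lambda_*+O(\Delta).$$
If $\log(m/N)/\log\log N\to\infty$, the decay rate is asymptotic to $\log(m/N)/N$ for every signal.

Gluskin [5] proved that $\lambda_{min}\ge c\sqrt{\log(m/N)/N}$ with probability tending to 1. So $\lambda_\infty/\lambda_{min}$ is bounded as soon as $m\ge N\log N$, which is the size of the Gabor dictionary in [4]. For bounded $m/N$ the decay rate lies between $c/N$ and $C\log\log N/N$.

Part (c) fails for $\eta=0$, since $f$ may be a dictionary vector. We do not know whether it then holds for almost every $f$. The elementary volume argument gives the following weaker bound.

With probability tending to 1, all $|\langle g_i,g_j\rangle|$ exceed $m^{-3}$. The projection from $g_i^\perp$ to $g_j^\perp$ has determinant $|\langle g_i,g_j\rangle|$. The signals in the unit ball with $\|R^{n+1}f\|\le\rho$ therefore have volume at most $C_Nm^{4n+1}\rho^{N-1}$. By the Borel–Cantelli lemma, the rate is at most $4\log m/(N-1)$ for almost every $f$.

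### 2.2 Typical Dictionaries

We write $L=\log N$ and $\ell=\log(m/N)$. The constants $C,c>0$ depend only on $p$, and $N$ is large. We take $g_i=a_i/\|a_i\|$, where $a_i$ are the columns of an $N\times m$ matrix $A$ with independent $\mathcal N(0,1/N)$ entries. The canonical basis of $\mathbf R^m$ is $(e_i)$.

We use three standard facts.

* An $r\times s$ matrix with such entries, $s\le r$, has its singular values within $\sqrt{s/N}+t$ of $\sqrt{r/N}$, except with probability $2e^{-Nt^2/2}$ [3].
* A 1-Lipschitz function of such entries, or of $(g_1,\dots,g_m)$, exceeds its median by $t$ with probability at most $2e^{-cNt^2}$ [8].
* If $\sigma_j$ are the singular values of a matrix, then $\Phi_x=(\sum_j(x-\sigma_j)_+^2)^{1/2}$ is 1-Lipschitz for the Frobenius norm $\|\cdot\|_F$.

We call $A$ *typical* if $\lambda_{min}\ge c/\sqrt N$ and
$$\big|\,\|Ay\|-\|y\|\,\big|\le L\sqrt{s/N}\,\|y\|\quad\text{for all } s \text{ and all $s$-sparse } y.\tag{1}$$
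This has probability tending to 1. Apply the first fact to $A^T$ and to every set of columns. In particular, $\|a_i\|=1+O(L/\sqrt N)$, and distinct vectors have inner products $O(L/\sqrt N)$.

*Proof of Theorem 2.1(a):* We may assume $t^2=2\ell-6\log L>0$. For a fixed unit vector $e$, the probability that all $|\langle a_i,e\rangle|$ are at most $t/\sqrt N$ is bounded by
$$\exp\big(-cme^{-t^2/2}/(1+t)\big)\le e^{-NL^2}.$$
A union bound over a $1/N$-net of $(3N)^N$ points gives the result. □

## 3 Codes of Pursuits

Throughout sections 3 to 5 we fix an integer $n_0\in[N,NL]$. A *trajectory* is a sequence of nonzero vectors
$$r_{k+1}=r_k-c_kg_{i_k}+\delta_k,\qquad 0\le k<n\le n_0,$$
where $c_k=\langle r_k,g_{i_k}\rangle$, $|c_k|=\theta_k:=\max_i|\langle r_k,g_i\rangle|$ and $\|\delta_k\|\le N^{-5}\|r_k\|$.

Its *word* is $w=(i_0,\dots,i_{n-1})$. A word is *admissible* if it belongs to a trajectory with $\|r_n\|\ge e^{-L^2}\|r_0\|$. For typical $A$ the norms $\|r_k\|$ decrease, and
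$$\sum_{l\ge t}c_l^2\le2\|r_t\|^2\le CN\theta_t^2.\tag{2}$$

Let $k_0$ and $s_0$ be the powers of 2 with
$$\tfrac12NL^{-12}<k_0\le NL^{-12},\qquad L^{20}\le s_0<2L^{20}.$$
The dyadic intervals of steps of length $k_0$ are the *blocks*. There are fewer than $L^{14}$ of them. The multiples of $s_0$ are the *grid times*, and $t(k)$ is the first grid time after $k$. A step is *single* if its letter $i_k$ occurs only once in its block.

### 3.1 Regularity of the Threshold

In this section $A$ is typical.

**Lemma 3.1** *Let $1\le s\le k_0$, and let $S$ be the set of letters used in $[t,t+s)$. With $\epsilon_s=L\sqrt{s/N}$,*
$$\sum_{t\le k<t+s}\theta_k^2\le(1+C\epsilon_s)|S|\,\theta_t^2,\qquad \theta_{t+s}\le e^{C\epsilon_s}\theta_t .$$

*Proof:* By (1), the projection of $r_t$ on the span of $\{g_i\}_{i\in S}$ has energy at most $(1+C\epsilon_s)|S|\theta_t^2$. Step $k$ lowers this energy by $\theta_k^2$, up to an error $3N^{-5}\|r_t\|^2$. This proves the first inequality.

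For $s=1$ the second inequality follows from the bound on inner products. In general, let $t_*$ minimize $\theta$ on $[t,t+s]$. We may assume $t_*\le t+s-2$. The first inequality on $[t_*,t+s)$ gives a step $k$ in the second half of that interval with $\theta_k\le(1+C\epsilon_s)\theta_t$. Repeat the argument on $[k,t+s]$, whose length is at most $s/2$, and sum the geometric series. □

A dyadic interval of length $s\le k_0$ is *calm* if $\log\theta$ oscillates by at most $L^4\sqrt{s/N}$ on its closure. A step $k$ of a complete block is *good* if:

1. every dyadic interval of length at most $k_0$ that contains $k$ is calm;
2. in every subinterval of the block that contains $k$, at least half of the steps are single (in particular, $k$ is single);
3. $\sum_{l>k,\ i_l=i_k}c_l^2\le L^{14}\theta_k^2$.

**Lemma 3.2** *If $\|r_n\|\ge e^{-L^2}\|r_0\|$, at most $Cn_0/L^2$ steps are not good.*

*Proof:* By Lemma 3.1, the oscillation on an interval of length $s$ is at most the net fall of $\log\theta$ plus $C\epsilon_s$. The net falls add up to at most $2L^2$. The oscillations at scale $s$ therefore add up to at most $C(n_0/s)\epsilon_s$. So the intervals of this length that are not calm cover at most $Cn_0/L^3$ steps. There are $O(L)$ scales.

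On a calm block $\log\theta$ oscillates by at most $L^{-2}$. Lemma 3.1 then gives $|S|\ge(1-CL^{-2})k_0$, so at most $Ck_0/L^2$ steps are not single. At most four times as many violate condition 2, because a minimal cover by intervals covers each point at most twice.

Finally, the single steps of a block have distinct letters. By (2), at most $CNL^{-14}\le Ck_0/L^2$ of them violate condition 3. □

### 3.2 Discretization

Fix an $N^{-2}$-net of the unit sphere with at most $N^{3N}$ points.

**Definition 3.1** *A code consists of a word $w$ of length $n\le n_0$, a point $v$ of the net, coefficients $b_l=\pm(1+N^{-1/2})^{j_l}$ with integers $j_l$, and a set of steps in complete blocks called good. Put*
$$x_t=\sum_{l<t}b_le_{i_l},\qquad z_t=x_n-x_t,$$
*and let $\vartheta$ (or $\vartheta_k$ for the block of $k$) be $|b_l|$ at the first step of a block. We require:*

*(C1) At most $Cn_0/L^2$ steps are not good, and the good steps satisfy condition 2.*

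*(C2) $N^{-1}\le|b_l|\le2e^{L^2}$ and $\sum_l|j_{l+1}-j_l|\le Cn_0L$.*

*(C3) On a dyadic interval of length $s\le k_0$ that contains a good step, $|b_l|$ varies by at most $2L^4\vartheta\sqrt{s/N}$.*

*(C4) In the closure of a block that contains a good step, $\|x_{t'}-x_t\|\le L\vartheta\sqrt{|t'-t|}$.*

*The skeleton of a code consists of all its data except the letters of $w$.*

These conditions do not involve $A$. There are at most $N^{3N}L^{Cn_0}$ skeletons, and hence at most $e^{CNL^2}$ codes.

For $t\le k$ in one block, set
$$W_A(t,k)=\frac{\sqrt N}{\vartheta}\Big[\operatorname{sgn}(b_k)\langle a_{i_k},A(x_k-x_t)\rangle+|b_k|-|b_t|\Big].$$
A code is *feasible* for $A$ if every good step $k$ satisfies
$$|\langle a_{i_k},v+Az_{t(k)}\rangle|\le L^2s_0\vartheta_k/\sqrt N\tag{3}$$
and
$$W_A(t,k)\le L^2\quad\text{for all } t\le k \text{ in its block.}\tag{4}$$
Condition (3) says that the inner product was reset to zero. Condition (4) says that it had not crossed the threshold earlier.

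**Lemma 3.3** *If $A$ is typical, every admissible word belongs to a feasible code.*

*Proof:* Normalize the trajectory by $\|r_n\|=1$, and choose $v$ within $N^{-2}$ of $r_n$. Put $\beta_l=c_l/\|a_{i_l}\|$. Round each $\beta_l$ independently and without bias to one of the two adjacent allowed values. By Hoeffding's inequality there is an outcome $(b_l)$ such that, for all $i$ and all intervals $I$,
$$\Big|\sum_{l\in I}(b_l-\beta_l)\langle g_i,a_{i_l}\rangle\Big|\le\frac L{\sqrt N}\Big(\sum_{l\in I}\beta_l^2\langle g_i,a_{i_l}\rangle^2\Big)^{1/2}.\tag{5}$$
Note that $|b_l|=\theta_l(1+O(L/\sqrt N))$. Lemmas 3.1 and 3.2 give (C1)–(C3).

For (C4), let $S$ be the set of letters in $[t,t')$. The Gram matrix of $\{g_i\}_{i\in S}$ maps $\sum c_le_{i_l}$ to the change of the inner products indexed by $S$, up to the errors $\delta_l$. So this vector has norm at most $C\vartheta\sqrt{t'-t}$. Rounding adds at most $C\vartheta(t'-t)/\sqrt N$.

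Let $k$ be good and $i=i_k$. The errors $\delta_l$ after any time in the block of $k$ have total norm at most $N^{-3}\vartheta$. For $t\le k$ in the block, greedy selection gives
$$\operatorname{sgn}(b_k)\langle g_i,r_t-r_k\rangle\le\theta_t-\theta_k .$$
Replacing $g_i$ by $a_i$, $\beta_l$ by $b_l$ and $\theta_l$ by $|b_l|$ costs $O(L\vartheta/\sqrt N)$, by (5). This proves (4).

Since $k$ is single, $|\langle g_i,r_{t(k)}\rangle|\le Cs_0L\vartheta/\sqrt N$. Moreover,
$$r_{t}=r_n+\sum_{l\ge t}(\beta_la_{i_l}-\delta_l).$$
By (2) and condition 3, the right side of (5) for $I=[t(k),n)$ is at most $CL^8\vartheta/\sqrt N$. This proves (3). □

## 4 The Number of Itineraries

**Theorem 4.1** *With probability tending to 1, there are at most $N^{CN}(L^Cm/N)^{n_0}$ admissible words.*

We attach a scale $s_k$ to each good step. Condition (3) will have probability about $s_k^{-1/2}$. Given (4), the step can be described by one of about $s_k^{1/2}$ initial values of its inner product. The two factors cancel. The scales are needed because a nearly periodic word imposes nearly the same condition (3) many times.

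### 4.1 A Determinant Inequality

**Lemma 4.1** *Let $Y\subset\mathbf R^m$ have dimension at most $n_0/s_0+1$, and let $P^\perp$ be the projection on $Y^\perp$. Consider at most $n_0$ pairs $(i_k,\rho_k)$ with $\rho_k\in\mathbf R^N$ and $\|\rho_k\|\le e^{2L^2}$, each letter occurring at most $L^{14}$ times. The Gram matrix $M$ of the tensors $\rho_k\otimes P^\perp e_{i_k}$ satisfies*
$$\det(I+M)\ge C^{-n_0}\prod_i\det\big(I+\operatorname{Gram}(\rho_k:i_k=i)\big).$$

*Proof:* Let $M_0$ be the Gram matrix of the tensors $\rho_k\otimes e_{i_k}$. The product on the right is $\det(I+M_0)$.

The compression of $I\otimes P_Y$ to the span of these tensors has trace at most $L^{14}\dim Y$. So $M\ge M_0/2$ on a subspace of codimension at most $r=2L^{14}\dim Y$. By the minimax principle,
$$\det(I+M)\ge2^{-n_0}(1+\|M_0\|)^{-r}\det(I+M_0).$$
Finally, $r\log(1+\|M_0\|)\le n_0$. □

We shall combine this with the inequality $Ee^{-\|Z\|^2/2}\le\det(I+M)^{-1/2}$. It holds for a Gaussian vector $Z$ with covariance $M$ and any mean.

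### 4.2 First Passages

Fix a code and a block. For a letter $i$, a sign $\varepsilon$, a time $\tau$ in the block and an integer $h$, define
$$X(t)=h-\frac{\sqrt N}\vartheta\Big[\varepsilon\langle a_i,A(x_t-x_\tau)\rangle+|b_t|-|b_\tau|\Big].$$
A good step $t\ge\tau$ of the block is a *hit* if $|X(t)|\le1$ and
$$X(t')\le2L^{-2}\sqrt{t-t'}\quad\text{for all } t'\in[\tau,t) \text{ with } t'\equiv t \pmod{s_0}.$$
Given the skeleton, this depends only on the letters before time $t$. We consider two properties of a good step $k$.

**(D1)** $W_A(t,k)\le L^2+L^{-2}\sqrt{k-t}$ for all $t\le k$ in its block.

**(D2)** For all $\tau\le k$ in its block,
$$|\langle a_{i_k},A(x_k-x_\tau)\rangle|\le L^{20}\vartheta\sqrt{(k-\tau)/N}.$$
Moreover, for $i=i_k$, $\varepsilon=\operatorname{sgn}b_k$ and all $|h|\le N$, there are at most $L^{40}$ hits $t\le k$ with $t\equiv k\pmod{s_0}$.

The code is *decodable* for $A$ if all but $2n_0/L^2$ good steps have both properties. We call $A$ *locally regular* if the distinct columns used in each block form a matrix with singular values in $[1/2,2]$.

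**Lemma 4.2** *For a fixed code, the probability that $A$ is locally regular and more than $n_0/L^2$ good steps violate (D2) is at most $e^{-NL^{10}}$.*

*Proof:* Let $k$ be good. Condition on the columns used earlier in its block, and assume that they have singular values in $[1/2,2]$. Since $k$ is single, $a=a_{i_k}$ is still Gaussian. We show that (D2) fails with probability at most $e^{-L^{30}}$. For its first part this follows from (C4).

Fix $\tau$ and $h$. All times below are congruent to $k$ modulo $s_0$ and at most $k$, except for the summation index $l$. Suppose $t_0$ is a hit, and condition on $\langle a,a_{i_l}\rangle$ for the steps $l<t_0$ of the block. We claim that the expected number of later hits is at most $CL$.

Let $R$ be a dyadic multiple of $s_0$. For a good $t\in[t_0+R,t_0+2R)$, consider the events
$$E_t=\{|X(t)|\le1,\ X(t')\le2L^{-2}\sqrt{t-t'}\text{ for }t_0+R\le t'<t\},$$
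$$F_t=\{X(t)>0,\ X(t')\le0\text{ for }t_0+R\le t'<t\}.$$
A hit at $t$ implies $E_t$, and the events $F_t$ are disjoint.

Define a function $\phi$ with $\phi(t_0)=0$ by its increments from $l$ to $l+1$:

* at a single step $l\in[t_0+R,t)$, the increment is $16L^{-2}(t-l)^{-1/2}$;
* at a single step $l\in[t_0,t_0+R)$, it is a constant, chosen so that $\phi(t)=2$;
* at all other steps it is zero.

Since $t$ is good, $[t',t)$ contains at least $(t-t')/4$ single steps. Thus $\phi(t')\le2-4L^{-2}\sqrt{t-t'}$, and adding $\phi$ to $X$ maps $E_t$ into $F_t$. Since $t_0$ is good, $[t_0,t_0+R)$ contains at least $R/2$ single steps. Thus the squared increments of $\phi$ add up to at most $CL^{-3}$.

By the bound on singular values, adding $\phi$ is achieved by translating $a$ by a vector $\xi$ with $N\|\xi\|^2\le CL^{-3}$. This vector is orthogonal to the directions on which we conditioned. The Gaussian density ratio for the translation is at least $e^{-2}$ outside an event of probability $e^{-cL^3}$. Hence
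$$P(E_t)\le e^2P(F_t)+N^{-2}.$$
Summing over $t$ and over the $O(L)$ values of $R$ proves the claim.

Now apply Markov's inequality and restart after every $2CL$ hits. More than $2CLj+1$ hits occur with probability at most $2^{-j}$. A union bound over $\tau$ and $h$ gives the bound $e^{-L^{30}}$.

If more than $n_0/L^2$ steps violate (D2), some block contains more than $k_0/L^2$ of them. Revealing its columns in order, this has probability at most $L^{14}2^{k_0}e^{-k_0L^{28}}$. □

### 4.3 Scales and Lists

Fix a code and a subspace $\Lambda\subset\mathbf R^m$ that contains $z_0=x_n$ and has an orthonormal basis $(u_j)$ of at most $L^4+1$ vectors. Its *table* records the numbers $\langle x_t,u_j\rangle$, for all grid times $t$, to precision $e^{-2L^2}$. Each entry takes $O(L^2)$ bits, so the tables range over a fixed set of at most $2^{n_0}$ elements.

Let $y_t$ be the projection of $x_t$ on $\Lambda^\perp$. Consider a block, a grid time $t$ in its closure, and a letter $i$. Let $k_1,k_2,\dots$ be the good steps with letter $i$ in earlier blocks, and put
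$$d(i,t)^2=1+\vartheta^{-2}\min_\beta\Big\{\big\|y_t-\sum_j\beta_jy_{t(k_j)}\big\|^2+\sum_j\beta_j^2\vartheta_{k_j}^2\Big\}.$$
This is a Schur complement in the identity plus the Gram matrix of the vectors $y_{t(k_j)}/\vartheta_{k_j}$ and $y_t/\vartheta$. Hence
$$\prod_i\det\big(I+\operatorname{Gram}(y_{t(k)}/\vartheta_k:k\text{ good},\,i_k=i)\big)=\prod_{k\text{ good}}d(i_k,t(k))^2.\tag{6}$$

Let $\hat d$ be the same Schur complement, computed with the table values in
$$\langle y_t,y_{t'}\rangle=\langle x_t,x_{t'}\rangle-\sum_j\langle x_t,u_j\rangle\langle x_{t'},u_j\rangle.$$
By (C2) the matrix changes by less than $1/2$ in norm. So $d^2/2\le\hat d^2\le3d^2/2$. The number $\hat d(i,t)$ depends only on the skeleton, the table and the letters before time $t$.

For a good step $k$, let $s_k$ be the least power of 2 that is at least $\max(s_0,\hat d(i_k,t(k))^2)$. Replace it by $k_0$ if it is larger. Then $d(i_k,t(k))^2\ge s_k/(3s_0)$. The *weight* of the code and table is
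$$\omega=\prod_{k\text{ good}}s_k^{-1/2}.$$

To each dyadic interval $[\tau,\tau+s)$ with $s_0\le s\le k_0$ that contains a good step, we attach a *list* of letters. For $s=k_0$ it contains all letters. For $s<k_0$ it contains those with $\hat d(i,\tau)\le3L\sqrt s$.

**Lemma 4.3** *For a good step $k$, the letter $i_k$ is on the list of the dyadic interval of length $s_k$ that contains $k$. The lists have total length at most $mL^{35}$.*

*Proof:* The function $d$ is 1-Lipschitz in $y_t/\vartheta$. If $s=s_k<k_0$, then (C4) gives $d(i_k,\tau)\le\sqrt{2s}+L\sqrt s$. This proves the first assertion.

Fix a block, a letter $i$ and a length $s<k_0$. If $i$ is listed at $\tau$, then $x_\tau$ is within $5L\vartheta\sqrt s$ of the space
$$F=\Lambda+\operatorname{span}\{x_{t(k_j)}\}.$$
This space does not depend on $\tau$, and its dimension is at most $L^{15}$.

Keep every $\lceil L^3\rceil$-th such time $\tau$. Project the differences of consecutive vectors $x_\tau$ on the coordinates of the letters that are single in the block. The projections are mutually orthogonal. Each listed interval contains at least $s/2$ single steps, so their norms are at least $20L\vartheta\sqrt s$. They lie within $10L\vartheta\sqrt s$ of the projection of $F$. There are therefore at most $2\dim F$ of them.

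Thus $i$ is listed at most $L^{19}$ times in this block at this length. Sum over letters, blocks and lengths. □

### 4.4 The Probability of a Code

**Lemma 4.4** *For every code,*
$$P(A\text{ typical, code feasible})\le L^{Cn_0}\Big(\sum_{\rm tables}\omega\Big)P(\text{code decodable})+e^{-NL^3},$$
*where the sum is over the tables that arise for this code.*

*Proof:* Let $Y$ be the span of the $z_t$ at grid times. Let $\Lambda$ be spanned by $z_0$ and by the right singular vectors of $P_{v^\perp}A|_Y$ with singular value below $1/4$.

The median of $\Phi_{1/2}$ for this Gaussian matrix is zero. So $\dim\Lambda\le L^4+1$, except with probability $2e^{-cNL^4}$. We condition on $A|_Y$, assuming this bound and also $\|A|_Y\|\le L^2$, which holds for typical $A$. This fixes a table, and
$$\|\sigma v+Ay\|\ge\tfrac14\operatorname{dist}(y,\Lambda)\qquad(\sigma\in\mathbf R,\ y\in Y).\tag{7}$$

For good $k$, put $\rho_k=(v+Az_{t(k)})/(L^2s_0\vartheta_k)$. These vectors are now fixed, and (3) reads $|\sqrt N\langle a_{i_k},\rho_k\rangle|\le1$.

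Let $\zeta$ be the component of $AP^\perp$ in the span of the tensors $\rho_k\otimes P^\perp e_{i_k}$. Condition also on the orthogonal component. The vector $\zeta$ is Gaussian in at most $n_0$ dimensions, so $\|\zeta\|_F\le L^2$ except with probability $e^{-cNL^4}$.

Let $\kappa=L^{-14}$ and let $\xi$ be an independent copy of $\zeta$. Define $A'$ by replacing $\zeta$ with
$$\zeta'=\sqrt{1-\kappa^2}\,\zeta+\kappa\xi.$$
Then $A'$ has the same law as $A$.

Suppose that $A$ is typical, the code is feasible and $\|\zeta\|_F\le L^2$. With probability at least $1/2$ over $\xi$, we have $\|A'-A\|_F\le\kappa L$. Then $A'$ is locally regular.

Let $G$ and $G'$ be the Gram matrices of the columns of $A$ and $A'$ used by the word. By (1), $\|G'-G\|_F\le\kappa L^3$. Each letter belongs to at most $L^{14}$ good steps, so
$$\sum_{k\text{ good}}\|(G'-G)e_{i_k}\|^2\le\kappa^2L^{20}=L^{-8}.$$
All but $n_0/L^2$ good steps therefore have $\|(G'-G)e_{i_k}\|\le L^{-3}N^{-1/2}$. By (4) and (C4), these steps satisfy (D1) for $A'$.

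Let $\mathcal E$ be the event that $A'$ is locally regular and satisfies (D1) at all but $n_0/L^2$ good steps. We have shown that, conditionally,
$$P(\text{typical, feasible},\ \|\zeta\|_F\le L^2)\le2P\big(\mathcal E,\text{ and (3) holds for }A\big).$$

The pair $(\zeta,\zeta')$ is exchangeable. So, given $\zeta'$, the vector $(\sqrt N\langle a_{i_k},\rho_k\rangle)_k$ is Gaussian with covariance $\kappa^2M$, where $M$ is as in Lemma 4.1. The probability of (3) given $\zeta'$ is therefore at most $e^{n_0/2}\det(I+\kappa^2M)^{-1/2}$.

Since $z_t\equiv-x_t$ modulo $\Lambda$, inequality (7) gives
$$\operatorname{Gram}(\rho_k)\ge(4L^2s_0)^{-2}\operatorname{Gram}(y_{t(k)}/\vartheta_k).$$
Lemma 4.1 and (6) now bound the probability of (3) by $L^{Cn_0}\omega$.

Bound $\omega$ by its sum over tables and remove the conditioning. By Lemma 4.2, $P(\mathcal E)\le P(\text{code decodable})+e^{-NL^{10}}$. □

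### 4.5 Decoding

**Lemma 4.5** *Fix a matrix $A$, a skeleton and a table. The sum of $\omega$ over the words whose code has this table and is decodable for $A$ is at most $(L^Cm/N)^{n_0}$.*

*Proof:* We describe a randomized procedure that outputs each such word with probability at least $\omega\,(L^Cm/N)^{-n_0}$. Since the probabilities add up to at most 1, this suffices.

The procedure first guesses which steps are not good or violate (D1) or (D2), together with their letters. There are at most $2^{n_0}m^{Cn_0/L^2}\le C^{n_0}$ choices. Call the remaining steps *ordinary*.

It next guesses a binary string of length $\lceil mL^{35}\rceil$ with at most $n_0$ ones. There are at most $(L^Cm/N)^{n_0}$ choices.

It then writes the word from left to right. At time $\tau$ it can compute the lists of all the intervals $[\tau,\tau+s)$. It reads one bit for each entry of these lists. The bit is meant to say whether this letter belongs to an ordinary step $k\in[\tau,\tau+s)$ with $s_k=s$. By Lemma 4.3 the string is long enough, and every ordinary step is announced in this way.

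For each announced letter $i$ the procedure guesses uniformly

* a sign $\varepsilon$ and a residue class modulo $s_0$;
* an integer $h$ with $|h|\le L^{21}\sqrt s$;
* an integer $j$ with $1\le j\le L^{40}$.

It follows the corresponding path $X$ and writes $i$ at the $j$-th hit in that residue class. Whether a step is a hit is known before its letter is written.

There is a correct guess for every ordinary step $k$. Take $\varepsilon=\operatorname{sgn}b_k$, and take for $h$ the integer nearest to $W_A(\tau,k)$. It lies in the allowed range by (D2) and (C3). Then $|X(k)|\le1$ and $X(t)=X(k)+W_A(t,k)$. By (D1) and $s_0\ge L^{20}$, the step $k$ is a hit. By (D2), its rank is at most $L^{40}$.

This guess has probability at least $L^{-C}s_k^{-1/2}$. If all guesses are correct, the procedure outputs the word. □

*Proof of Theorem 4.1:* Sum the bound of Lemma 4.4 over all codes. Move the sum over words inside the expectation and apply Lemma 4.5. There are at most $N^{3N}L^{Cn_0}$ skeletons and $2^{n_0}$ tables, and the error terms add up to $o(1)$.

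The expected number of feasible codes, on the event that $A$ is typical, is thus at most $N^{3N}(L^Cm/N)^{n_0}$. Lemma 3.3 and Markov's inequality finish the proof. □

## 5 Products of Projections

For a word $w$, put
$$P_w=(I-g_{i_{n-1}}g_{i_{n-1}}^T)\cdots(I-g_{i_0}g_{i_0}^T).$$
This is the linear map that the exact pursuit applies to all signals with word $w$. We show that it contracts few directions strongly.

**Theorem 5.1** *With probability tending to 1, for every admissible word $w$, at most $Cn_0(\log L)/L$ singular values of $P_w$ are smaller than $\frac12N^{-1/3}$.*

*Proof:* Let $k_1$ be the power of 2 in $(k_0/2L,k_0/L]$. Delete the steps that are not single. Then shorten each block to a multiple of $k_1$. By Lemma 3.2 this removes $O(n_0/L)$ steps, and each deletion changes $P_w$ by rank at most one.

It therefore suffices to treat *reduced* words. These consist of at most $2n_0/k_0$ blocks of length at most $k_0$, each a union of sub-blocks of length $k_1$, with no letter repeated inside a block. Fix a reduced word of length $n\le n_0$ and number its steps consecutively.

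*Step 1: a determinant.* Let $T$ be the $n\times n$ matrix with $T_{kl}=\langle a_{i_k},a_{i_l}\rangle$ for $l\ge t(k)$, and zero otherwise. We claim that
$$E\big[\mathbf 1_{A\text{ typical}}\det(I+NT^TT)^{-1/2}\big]\le L^{Cn_0}N^{-n/2}.\tag{8}$$

Let $c\in\mathbf R^n$ be an independent standard Gaussian vector, and put $z_t=\sum_{l\ge t}c_le_{i_l}$. Then
$$\det(I+NT^TT)^{-1/2}=E_c\,e^{-N\|Tc\|^2/2},\qquad (Tc)_k=\langle a_{i_k},Az_{t(k)}\rangle.$$
We may discard the event $\|c\|>N$, which has probability at most $e^{-N^2/4}$.

Let $Y$ be the span of the $z_t$ at grid times, and condition on $c$ and $A|_Y$. For a block $B$, let $Y_B$ be the span of the $z_t$ at grid times from the end of $B$ onwards. Apply Lemma 4.1 with $\rho_k=Az_{t(k)}$. Later occurrences of a letter lie in later blocks. It is therefore enough to bound
$$E\prod_B\prod_{k\in B}\big(1+\operatorname{dist}(Az_{t(k)},AY_B)^2\big)^{-1/2}.$$

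We integrate one block at a time. For the block $B$ we condition on the later coefficients and on $A|_{Y_B}$. The grid times in $B$ enlarge $Y_B$ by fewer than $N/100$ dimensions, and $A$ is a fresh Gaussian matrix on the new directions. Except with probability $e^{-cN}$,
$$\operatorname{dist}(Az_{t(k)},AY_B)\ge\tfrac14\operatorname{dist}(z_{t(k)},Y_B)\quad\text{for all }k\in B.$$

Suppose that $k$ lies in a sub-block that is not the last of $B$. Project on the coordinates of the letters of the next sub-block. The last distance is then at least the distance from the coefficients of that sub-block to the projection of $Y_B$. These lower bounds are independent $\chi$ variables, one for each sub-block, with at least $k_1-\dim Y\ge k_1(1-L^{-5})$ degrees of freedom.

Keep only $j=\lfloor k_1(1-1/L)\rfloor$ factors in each of these sub-blocks, and bound all other factors by 1. The formula
$$E\chi_\nu^{-j}=2^{-j/2}\,\Gamma\big((\nu-j)/2\big)\big/\Gamma(\nu/2)$$
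gives $E\chi^{-j}\le(C/k_1)^{j/2}$. The exceptional probability $e^{-cN}$ is smaller than $N^{-k_0}$, so it at most doubles the bound for the block. We have dropped $O(n_0/L)$ factors in all, which costs $C^{n_0}$. This proves (8).

*Step 2: a median bound.* By (8), with probability at least $1/2$ the matrix $A$ is typical and the singular values $\sigma_j$ of $T$ satisfy
$$\prod_j(N^{-1}+\sigma_j^2)\ge L^{-Cn_0}.$$
For typical $A$ we have $\|T\|_F^2\le n_0L^C$. By the arithmetic–geometric mean inequality, any subproduct is then at most $L^{Cn_0}$. Hence at most $q=Cn_0(\log L)/L$ of the $\sigma_j$ are at most $N^{-1/4}$.

Suppose that $\|P_wf\|\le N^{-1/3}\|f\|$. Apply the projections of $w$ to $f$ in order, and write the component removed at step $l$ as $c_la_{i_l}$. The vector $c$ is linear in $f$, and $\|c\|\ge\|f\|/2$ by conservation of energy. Orthogonality after step $k$ gives
$$\sum_{l>k}\langle a_{i_k},a_{i_l}\rangle c_l=-\langle a_{i_k},P_wf\rangle .$$
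The matrix on the left differs from $T$ by at most $Cs_0L/\sqrt N$ in norm. By (1), the vector on the right has norm at most $L^C\|P_wf\|$. Thus $\|Tc\|\le N^{-1/4}\|c\|$.

It follows that, with probability at least $1/2$, at most $q$ singular values of $P_w$ lie below $N^{-1/3}$.

*Step 3: concentration.* Let $P'_w$ be the product for a second dictionary $(g_i')$. Expand $P_w-P_w'$ as a telescoping sum, using
$$g'g'^T-gg^T=(g'-g)g^T+g'(g'-g)^T.$$
Let $P_{<k}$ be the product of the first $k$ projections. Conservation of energy shows that the matrix with rows $g_{i_k}^TP_{<k}$ has norm at most 1. The same holds for the reversed word in the second dictionary. Hence
$$\|P_w-P_w'\|_F\le2\Big(\sum_k\|g_{i_k}-g'_{i_k}\|^2\Big)^{1/2}\le2L^7\Big(\sum_i\|g_i-g_i'\|^2\Big)^{1/2}.$$

Take $x=N^{-1/3}$. By Step 2, the median of $\Phi_x(P_w)$ is at most $x\sqrt q$. If $16q$ singular values lie below $x/2$, then $\Phi_x(P_w)\ge2x\sqrt q$. This has probability at most $\exp(-N^{4/3}L^{-C})$. There are only $e^{CNL^2}$ reduced words, so a union bound applies. □

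## 6 From Itineraries to Decay Rates

We now prove parts (b) and (c) of Theorem 2.1. Put
$$\Theta=\sqrt{(\ell+\log L)\log L},\qquad n_0=\Big\lfloor\frac{NL}{M_1\Theta}\Big\rfloor,\qquad K=\ell+M_2\Theta,\qquad\rho=e^{-Kn_0/N},$$
where $M_1$ and then $M_2$ are large constants. For large $N$ we have $N\le n_0\le NL$ and $\rho\ge2e^{-L^2}$.

Let $q$ be one more than the bound of Theorem 5.1. We choose $M_1$ so that
$$\frac qN\le\frac12\sqrt{\frac{\log L}{\ell+\log L}}.\tag{9}$$
Fix a typical dictionary that satisfies Theorems 4.1 and 5.1 for this $n_0$.

**Lemma 6.1** *Let $\sigma$ be a power of 2. Let $r_0$ be uniform in a ball of radius at least $N^{-p}\sigma$, and suppose $\|r_0\|\le2\sigma$. Run the pursuit from $r_0$ with round-off $0\le\eta\le N^{-5}$. If $M_2$ is large enough, then*
$$P(\|r_{n_0}\|<\rho\sigma)\le N^{-N}.$$

*Proof:* Condition on the vectors $\xi_k$, and stop at the first time $n\le n_0$ with $\|r_n\|<\rho\sigma$. The word $w$ up to that time is empty, or is an admissible word followed by one letter.

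The scales $\sigma_k$, $k<n$, do not increase and lie in $[\rho\sigma/2,2\sigma]$. So they form one of at most $C^{n_0}$ sequences. Given the word and the scales, $r_n=P_wr_0+e$ with a fixed vector $e$.

The matrix $P_w$ has $N-q$ singular values of at least $\frac12N^{-1/3}$. The projection of $r_0$ on the corresponding singular space is thus confined to a ball of radius $2N^{1/3}\rho\sigma$. This has probability at most $2^N(2N^{p+1/3}\rho)^{N-q}$.

Sum over words and scales, using Theorem 4.1 and $NL\le2M_1\Theta n_0$. The logarithm of the total probability is at most
$$n_0\big[CM_1\Theta+\ell+C\log L-K(1-q/N)\big].$$
By (9), $Kq/N\le(1+M_2)\Theta/2$. The bracket is therefore at most $(CM_1+C-M_2/2)\Theta$. For large $M_2$ this is at most $-2M_1\Theta$. □

*Proof of Theorem 2.1(b) and (c):* Note that $(K+1)/N\le(\lambda_*+C\Delta)^2/2$. For (b), apply Lemma 6.1 to the unit ball with $\sigma=1$ and $\eta=0$, and use homogeneity.

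For (c), divide time into epochs of $n_0+1$ steps. Given the past, the first step of an epoch that starts at time $k$ produces a point uniform in a ball of radius $\eta\sigma_k$. By Lemma 6.1, the logarithm of the norm falls by at most $\log(2/\rho)$ during the epoch, except with probability $N^{-N}$.

In a single step, a fall by more than $\log(2/\eta)+x$ has conditional probability at most $e^{-Nx}$. The fall during an epoch thus has conditional second moment at most $(Cn_0L)^2$. Its conditional mean is then at most $Kn_0/N+1$. The strong law for martingales bounds the upper limit of the decay rate by $(K+1)/N$.

Finally,
$$\|R^{k+1}f\|\le\|R^kf\|\exp\big(-\lambda^2(R^kf)/2+\eta\big).$$
So the averages of $\lambda^2(R^kf)$ have upper limit at most $2(K+1)/N+2\eta$. The Cauchy–Schwarz inequality gives the second assertion. □

## 7 The Dirac–Fourier Model

For the union of the Dirac and Fourier bases of $\mathbf C^N$, the authors of [4] model each inner product by a random walk that is reset when it reaches $\lambda_\infty=2/\sqrt N$. One might hope to remove our logarithmic loss by proving that this model is exact. We show that it is not.

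Let $\tilde R^kf$ be the normalized residual of the exact pursuit, and put $X_i(k)=\sqrt N\langle\tilde R^kf,g_i\rangle$. Measure time in units of $2N$ steps. The model of [4, section 6.4] is then a stationary planar Brownian motion $X_t$, whose generator is the Laplacian, returned to $0$ whenever it reaches the circle of radius 2. It makes one return per unit time on average, and $E|X_0|^2=1$.

**Proposition 7.1** *There is no sequence of signals, deterministic or random, with both of the following properties.*

*(i) For each $t$, $\max_{k\le2Nt}|\sqrt N\lambda(R^kf)-2|\to0$ in probability.*

*(ii) For a uniformly chosen index $i$, the process $X_i(\lfloor2Nt\rfloor)$ converges in law to $X_t$ in the Skorokhod topology.*

*Proof:* Suppose that both hold. We work on an event of probability tending to 1 on which the maximum in (i) is small. Parseval's identity in the two bases gives
$$c_k:=\langle\tilde R^kf,\tilde R^0f\rangle=\frac1{2N}\sum_iX_i(k)\overline{X_i(0)}.$$
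One step of the pursuit gives
$$c_{k+1}-c_k=\tfrac12\lambda^2(R^kf)\,c_k-\tfrac1NX_{i_k}(k)\overline{X_{i_k}(0)}+O(N^{-2}).$$

Put $c(t)=E[X_t\overline{X_0}]$. Let $J(t)$ be the expectation of $\sum X_{s-}\overline{X_0}$, the sum being over the returns $s\le t$.

In the discrete process the selections are the only jumps larger than 1. Their number converges in law. Its mean is at most $t+o(1)$, and the limit has mean $t$, so it is uniformly integrable. We may therefore sum over $k<2Nt$ and pass to the limit:
$$c(t)-1=4\int_0^tc(s)\,ds-2J(t).$$

On the other hand, $X_t-X_0+\sum X_{s-}$ is a martingale, so $c(t)-1=-J(t)$. The two identities force $c(t)=e^{-4t}$.

After its first return the model has a uniform phase. So $c(t)$ can be computed with the heat semigroup killed on the circle, acting on the function $z$. Let $j=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$. The leading eigenfunction with this angular dependence is $J_1(jr/2)e^{i\varphi}$, and its radial part is positive. Hence $c(t)e^{j^2t/4}$ tends to a positive constant. Since $j^2/4<3.68$, this contradicts $c(t)=e^{-4t}$. □

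The proposition concerns the process. It does not decide whether the one-time density or the constant 2 predicted in [4] is exact.

## 8 Conclusion

In a random dictionary of polynomial size, a pursuit with small random round-off eventually converges on every signal at nearly the worst-case rate. Its long-run correlation ratio is $\sqrt{2\log(m/N)/N}$, up to an error $O(\sqrt{\log\log N/N})$. The proof requires neither ergodicity nor a diffusion model. It uses the facts that there are few greedy itineraries and that their products of projections contract few directions strongly.

Three questions remain open. The first is to remove the term $\log\log N$ for bounded redundancy. The second is to prove Theorem 2.1(c) in exact arithmetic for almost every signal. The third is to treat the Dirac–Fourier and Gabor dictionaries themselves.
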